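# Support Vector Machines with Polynomial Kernels of Arbitrarily Large Degree

Claude

*Autonomous unpublished manuscript*

We bound the error of support vector machines with polynomial kernels and no offset uniformly over all degrees. The inputs are assumed to have a bounded density on a simplex of fixed dimension $n$. The expected gap between test error and training error, maximized over all degrees and regularization parameters, is asymptotically at most a constant times the Bayes risk raised to the power $1/(6n+10)$. For noise-free labels, the machine is consistent whenever the degree tends to infinity, at any speed, and the regularization parameter stays in $(0,1]$. The geometric noise condition gives explicit rates. The gap bound holds for every kernel expansion whose coefficients have the signs of the labels, and for that class the exponent cannot exceed $2/(n+1)$.

## 1 Introduction

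Polynomial kernels have been used in support vector machines (SVMs) since Boser, Guyon, and Vapnik (1992). In the digit recognition experiments of Cortes and Vapnik (1995), the test error barely moved as the degree rose from 3 to 7, although the dimension of the feature space grew by many orders of magnitude. This note asks whether such insensitivity to the degree can be proved.

Let $\rho$ be a probability measure on $X\times\{-1,1\}$, where $X\subset\mathbb R^n$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$. With the convention $\operatorname{sgn}0=1$, the test error and training error of a real function $f$ are

$$\mathcal R(f)=\operatorname{Prob}\{\operatorname{sgn}f(x)\ne y\},\qquad \mathcal R_{\mathbf z}(f)=\frac1m\#\{i:\operatorname{sgn}f(x_i)\neq y_i\}.$$

Bayes' rule $f_c=\operatorname{sgn}f_\rho$ has the least test error, denoted $\mathcal R^*$. We write $\mathcal E(f)$ and $\mathcal E_{\mathbf z}(f)$ for the expectation and the sample mean of the hinge loss $(1-yf(x))_+$. Thus $\mathcal E(f_c)=2\mathcal R^*$.

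The reproducing kernel Hilbert space $\mathcal H_{K_d}$ of $K_d(x,\xi)=(1+x\cdot\xi)^d$ consists of the polynomials of degree at most $d$. We study

$$f_{\mathbf z,\lambda,d}=\arg\min_{f\in\mathcal H_{K_d}}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{K_d}^2\},\qquad\lambda>0.\tag{1.1}$$

Learning rates for equation 1.1 were obtained by Zhou and Jetter (2006), by Tong, Chen, and Peng (2008), and, under the geometric noise condition, by Tong (2016). Zeng, Wu, Lin, and Zhou (2019) treated the unregularized scheme. These analyses pay for the dimension of $\mathcal H_{K_d}$ and say nothing once it exceeds $m$.

Margin bounds (Grønlund, Kamma, & Larsen, 2020; Hanneke & Kontorovich, 2026) do not cover large degrees either. For a separating function, the squared ratio of radius to margin is at least $\max_iK_d(x_i,x_i)/\min_iK_d(x_i,x_i)$. This is exponential in $d$ as soon as two inputs have different norms. Ying and Zhou (2007) obtained uniformity over gaussian widths, but under a norm constraint. Opper and Urbanczik (2001) studied very complex kernels by methods of statistical physics.

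We show that if $X$ is the standard simplex and $\rho_X$ has a bounded density, no upper limit on the degree is needed. Put

$$\gamma=\frac1{6n+10}.$$

Under the geometric noise condition with exponent $\alpha$, theorem 3 gives, for all $m$, all $d$, and all $0<\lambda\le1$,

$$\mathbb E\,\mathcal R(f_{\mathbf z,\lambda,d})\le C(\mathcal R^*)^{\gamma}+C'\left(m^{-\frac{\alpha\gamma}{3n+\alpha}}+d^{-\min\{\alpha,1\}/3}\right).\tag{1.2}$$

The right side decreases with $d$. The bound covers degrees at which the SVM fits every noisy label. Such overfitting is therefore at worst *tempered* (Mallinar et al., 2022; Barzilai, Kornowski, & Shamir, 2025): the limiting error tends to zero with the noise level.

Equation 1.2 does not assert consistency when $\mathcal R^*>0$. Its rate is slower than those known for a tuned degree, and its constants depend on $n$. Section 6 shows that the density assumption cannot simply be dropped and that the result is false for least squares.

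The proof rests on the signs of the dual coefficients. For $n=1$, total positivity (Karlin, 1968) shows that the SVM changes sign no more often than the ordered labels do. Section 4 supplies a statistical substitute for this rule of signs in every dimension.

## 2 Definitions, Assumptions, and Preliminaries

Write $|x|$ for the sum of the coordinates of $x$, $\|x\|$ for its Euclidean norm, and vol for Lebesgue measure. From now on $X=\{x\in[0,\infty)^n:|x|\le1\}$. For a multi-index $k$, let $\binom dk=d!/(k!\,(d-|k|)!)$.

**Definition 1.** *The marginal has density bounded by $A$ if*

$$\rho_X(E)\le A\operatorname{vol}(E)\quad\text{for all measurable }E.\tag{2.1}$$

The letters $C$ and $c$ denote positive constants that depend only on $n$ and $A$ and may change from line to line. The next condition, due to Steinwart and Scovel (2007), is needed only for explicit rates.

**Definition 2.** *For $f_\rho(x)\ne0$, let $\tau_x$ be the distance from $x$ to $\{\xi\in X:f_\rho(\xi)f_\rho(x)\le0\}$, and otherwise let $\tau_x=0$. The measure $\rho$ has geometric noise exponent $\alpha>0$ if, for some $c_\alpha$,*

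$$\int_X|f_\rho(x)|e^{-\tau_x^2/t}\,d\rho_X\le c_\alpha t^\alpha\quad\text{for all }t>0.\tag{2.2}$$

Constants written $C'$ may also depend on $\alpha$ and $c_\alpha$.

**Definition 3.** *For a kernel $K$, the cone of the sample and the sample error are*

$$\mathcal C_{\mathbf z}(K)=\Big\{\sum_{i=1}^ma_iy_iK(\cdot,x_i):a_i\ge0\Big\},\qquad S_{\mathbf z}(K)=\sup_{f\in\mathcal C_{\mathbf z}(K)}|\mathcal R(f)-\mathcal R_{\mathbf z}(f)|.$$

The Karush–Kuhn–Tucker conditions show that $f=f_{\mathbf z,\lambda,d}$ lies in $\mathcal C_{\mathbf z}(K_d)$. With $\bar a=1/(2\lambda m)$, its coefficients satisfy

$$0\le a_i\le\bar a,\qquad a_i>0\Rightarrow y_if(x_i)\le1,\qquad a_i<\bar a\Rightarrow y_if(x_i)\ge1.\tag{2.3}$$

The cone also contains the hard margin solution, when that exists, and the regularized minimizer of any finite, nonincreasing convex loss of $yf(x)$.

**Proposition 1.** *For every $f_0\in\mathcal H_{K_d}$,*

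$$\mathcal R(f_{\mathbf z,\lambda,d})\le\mathcal E_{\mathbf z}(f_0)+\lambda\|f_0\|_{K_d}^2+S_{\mathbf z}(K_d).$$

**Proof.** For $f=f_{\mathbf z,\lambda,d}$ we have $\mathcal R(f)\le\mathcal R_{\mathbf z}(f)+S_{\mathbf z}(K_d)$ and $\mathcal R_{\mathbf z}(f)\le\mathcal E_{\mathbf z}(f)$. Now compare $f$ with $f_0$ in equation 1.1. ∎

We need three classical inequalities.

**Lemma 1.** *Let $P=\sum_kP_kx^k$ be a nonzero polynomial of degree at most $\ell$, where $\ell\ge1$.*

*(a) For every convex body $W$ and every $t>0$,*
$$\operatorname{vol}\{x\in W:|P(x)|\le t^\ell\sup\nolimits_W|P|\}\le4nt\operatorname{vol}(W).$$

*(b) For every $r>0$, $\sum_k|P_k|r^{|k|}\le C^\ell\sup_{\|x\|\le r}|P(x)|$.*

*(c) $\sup_X\|\nabla P\|\le C\ell^2\sup_X|P|$.*

Part a is the Remez inequality of Brudnyi and Ganzburg (1973). Part b follows by expanding $P$ in Chebyshev polynomials on a cube inscribed in the ball. Part c is Markov's inequality (Wilhelmsen, 1974).

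## 3 Approximation Error

Since we allow every $\lambda\le1$, the relevant approximation error is

$$\mathcal A(d)=\inf_{f\in\mathcal H_{K_d}}\{\mathcal E(f)-\mathcal E(f_c)+\|f\|_{K_d}^2\}.$$

Expanding the kernel gives $\|\sum_kf_kx^k\|_{K_d}^2=\sum_kf_k^2/\binom dk$. In particular, the norm of a fixed polynomial does not increase with $d$.

Like Tong (2016), we use the Bernstein polynomials

$$B_D(g)(x)=\sum_{|k|\le D}g(k/D)\binom Dkx^k(1-|x|)^{D-|k|}.$$

They are bounded by 1 on $X$ when $g$ is, and they converge uniformly to $g$ when $g$ is continuous (Lorentz, 1986). We take $D$ much smaller than $d$.

**Proposition 2.** *If $|g|\le1$, $g(0)=0$, and $D\le d$, then $\|B_D(g)\|_{K_d}^2\le e^{4nD^2/d}-1$.*

**Proof.** The constant term of $B_D(g)$ vanishes. Its other coefficients are dominated in absolute value by those of

$$\sum_k\binom Dkx^k(1+|x|)^{D-|k|}=(1+2|x|)^D.$$

Since $\binom Dk/\binom dk\le(D/d)^{|k|}$, the squared norm is at most

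$$\sum_{k\ne0}\binom Dk(4D/d)^{|k|}=(1+4nD/d)^D-1.\qquad∎$$

**Theorem 1.** *Under condition 2.1, $\mathcal A(d)\to0$ as $d\to\infty$. If condition 2.2 also holds, then $\mathcal A(d)\le C'd^{-\min\{\alpha,1\}/3}$.*

**Proof.** Approximate $f_c$ in $L^1(\rho_X)$ by a continuous $g$ with $|g|\le1$ and $g(0)=0$. For a suitable fixed $D$, the risk $\mathcal E(B_D(g))$ is then as close to $2\mathcal R^*$ as we wish. Proposition 2 gives the first claim.

Under condition 2.2, proposition 3 of Tong (2016) gives

$$\mathcal E(B_D(f_c))\le2\mathcal R^*+C'D^{-\alpha}.\tag{3.1}$$

Let $g$ equal $f_c$, except that $g(0)=0$. Then $|B_D(g)-B_D(f_c)|=(1-|x|)^D$, whose $\rho_X$-integral is at most $A/D$. Apply proposition 2 with $D=\lceil d^{1/3}\rceil$. ∎

## 4 Sample Error

Fix $D\ge1$ and a polynomial $b$ of degree at most $D$ with $|b|\le1$ on $X$. Put

$$\varepsilon=\big(\mathcal E(b)+D^{3n}/m\big)^{\gamma}.$$

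We shall prove that $\mathbb E\sup_dS_{\mathbf z}(K_d)\le C\varepsilon$. Since $S_{\mathbf z}\le1$, we may assume throughout that $\varepsilon$ is smaller than a constant depending only on $n$ and $A$.

The plan is as follows. In most parts of $X$, the labels can be separated by a polynomial of low degree. Near most points, a member of the cone is governed by the sample points in one such part. Because its coefficients have the signs of the labels, the separating polynomial limits how far these terms can cancel. The sign of the function can then be described, off a small set, by $C\varepsilon^3m$ parameters.

Choose $\theta$ with $\varepsilon^{3n+3}\le\theta^n\le2^n\varepsilon^{3n+3}$ such that $r_1:=\theta^{-2}m^{-1/n}$ is an integer power of 2. Let $\Omega=\theta m^{1/n}$. From $D^{3n}/m\le\varepsilon^{6n+10}$ we get

$$r_1\le\varepsilon^{4/n}D^{-3},\qquad\Omega r_1=1/\theta\ge1,\qquad\Omega\ge D^3.\tag{4.1}$$

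### 4.1 Separating Polynomials

The *size* of a polynomial $p$ on a cube $W$ is $\max\{\deg p,\log\sup_W|p|\}$. The size of a product is at most the sum of the sizes. The next proof uses volume as a potential, a device familiar from rank-revealing factorizations (Gu & Eisenstat, 1996).

**Lemma 2.** *Let $W$ be a cube of side $3r$, and suppose $\nu:=mr^n\ge1$. With probability at least $1-1/\nu$, both of the following hold.*

*(a) $W$ contains at most $C\nu$ sample points.*

*(b) For every $M$, every $x_i\in W$, and every set of at most $M$ other sample points in $W$, some polynomial of size at most $C(M\nu)^{1/(2n)}$ equals 1 at $x_i$ and vanishes on that set.*

**Proof.** For $j\ge1$ let $\ell=\ell_j=\lceil nj^{1/n}\rceil$. The polynomials of degree at most $\ell$ form a space of dimension at least $j$. Give it the $L^2$ norm of the uniform probability measure on $W$, and let $e_x$ represent evaluation at $x$. Lemma 1a with $t=1/(8n)$ gives $\sup_W|p|\le(12n)^\ell\|p\|_2$. Thus $\|e_x\|_2\le(12n)^\ell$ on $W$.

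For a set $J$ of $j$ indices, let $\Pi(J)$ be the volume of the parallelepiped spanned by the $e_{x_l}$, $l\in J$. It is the product of the distances of these vectors from the spans of their predecessors.

Given the preceding points, choose $p$ vanishing at them with $\|p\|_2=1$. The next distance is at least $|p(x_l)|$. Since $\sup_W|p|\ge1$, lemma 1a gives

$$\int_W|p|^{-1/(2\ell)}\le\operatorname{vol}(W)\int_0^\infty\min\{1,4nt^{-2}\}\,dt=4\sqrt n\operatorname{vol}(W).$$

Put $\nu_*=11\cdot3^n\sqrt nA\nu$. Conditioning successively, we obtain

$$\mathbb E\sum_{\#J=j}\mathbf 1\{x_l\in W\text{ for all }l\in J\}\,\Pi(J)^{-1/(2\ell)}\le\binom mj\big(4\sqrt nA\operatorname{vol}(W)\big)^j\le(\nu_*/j)^j.$$

By Chebyshev's inequality, $W$ contains more than $\nu_*/4$ sample points with probability at most $8/\nu_*$. Also, $\sum_{1\le j\le\nu_*/4}(j/\nu_*)^j\le2/\nu_*$. Hence, by Markov's inequality, with probability at least $1-1/\nu$ there are at most $\nu_*/4$ points in $W$, and every set $J$ of $j$ of them satisfies

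$$\Pi(J)\ge(j/\nu_*)^{4j\ell_j}.\tag{4.2}$$

Assume this event. Let $E$ be a nonempty set of indices of points in $W$, with $i\notin E$. Put $J=E\cup\{i\}$, $j=\#J$, $\ell=\ell_j$, and $\Gamma=(12n(\nu_*/j)^4)^\ell$.

Keeping $\ell$ fixed, repeatedly delete an index of $E$ whose vector is at distance less than $\Gamma^{-4}$ from the span of the other remaining vectors. The index $i$ is never deleted. Each deletion multiplies the volume by more than $\Gamma^4$, and the volume never exceeds $(12n)^{j\ell}$. By equation 4.2, there are at most $j/4\le\#E/2$ deletions.

For each remaining $l\in E$, there is a polynomial $L_l$ with $\|L_l\|_2\le\Gamma^4$ that equals 1 at $x_l$ and vanishes at the other remaining points, including $x_i$. So $1-\sum_lL_l$ equals 1 at $x_i$ and vanishes on at least half of $E$. Its size is at most

$$C\ell\log(\nu_*/j)\le Cj^{1/n}(\nu_*/j)^{1/(2n)}\le C(\nu\,\#E)^{1/(2n)}.$$

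Repeat the construction on the deleted indices, and multiply the resulting polynomials. Their sizes are bounded by a geometric series, which proves part b. ∎

Call $i$ a *misfit* if $y_ib(x_i)<1/2$, and let $\mathcal M$ be the set of misfits. Then $\mathbb E\,\#\mathcal M\le2m\mathcal E(b)$.

A *cell* is a closed dyadic subcube $T$ of $[0,1]^n$ of side $r\in[r_1,1]$. Its *window* is the concentric cube $3T$, which contains the ball of radius $r$ about each point of $T$. The cell is *regular* if its window satisfies the conclusions of lemma 2 and contains fewer than $(r/r_1)^n$ misfits.

**Lemma 3.** *There is a constant $C_1\ge1$, depending only on $n$ and $A$, with the following property. For every regular cell $T$ of side $r$, some polynomial $g$ of size at most $C_1\Omega r$ on $3T$ satisfies $y_ig(x_i)\ge1$ for all $x_i\in3T$. If $r=r_1$, all sample points in $3T$ have the same label.*

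**Proof.** Suppose first that $r\le cD^{-2}$ for a small enough $c$. By lemma 1c, $b$ varies by less than 1 on $3T\cap X$. Hence the points of $3T$ that are not misfits share a label, and we let $b_T$ be that constant. By equation 4.1 this case includes $r=r_1$, where a regular window has no misfits. That proves the last claim.

If $r>cD^{-2}$, let $b_T=b$. Lemma 1a on $[-1,2]^n$ and equation 4.1 bound its size by $CD\le C\Omega r$.

Let $M$ be the number of misfits in $3T$, and let $\nu=mr^n$. Both $M$ and 1 are at most $(r/r_1)^n=\theta^{2n}\nu$. Therefore $(M\nu)^{1/(2n)}\le\Omega r$ and $\log\nu\le2n\nu^{1/(2n)}\le2n\Omega r$.

For each $x_i\in3T$, lemma 2 gives a polynomial $p_i$ of size at most $L=C\Omega r$ that equals 1 at $x_i$ and vanishes at all other misfits in $3T$. Summing over the points of $3T$, set

$$g=\sum_{i\in\mathcal M}y_ip_i+2(Me^L+1)\,b_T\sum_{i\notin\mathcal M}p_i^2.$$

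At a misfit, $g(x_i)=y_i$. At any other sample point of $3T$, $y_ig(x_i)\ge-Me^L+(Me^L+1)=1$. The bounds above show that $g$ has size at most $C\Omega r$. ∎

Let $U$ be the union of the windows of the irregular cells, and let $I=\{i:x_i\in U\}$. Neither depends on the kernel.

**Lemma 4.** *With probability at least $1-C\varepsilon$, we have $\#I\le\varepsilon^3m$. In that event the cell $[0,1]^n$ is regular.*

**Proof.** The windows that fail lemma 2 have expected total volume at most $3^n\sum_r(mr^n)^{-1}\le C\theta^{2n}$, where $r$ runs over the dyadic sides.

Among the windows with too many misfits, select disjoint ones greedily in order of decreasing side. Their triples cover all such windows, so these occupy volume at most $9^nr_1^n\,\#\mathcal M$. Hence

$$\mathbb E\operatorname{vol}(U)\le C\big(\theta^{2n}+\theta^{-2n}\mathcal E(b)\big)\le C\varepsilon^4.$$

Apart from cell boundaries, $U\cap[0,1]^n$ is a union of cells of side $r_1$. Summing over all cells of that side, we have almost surely

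$$\frac{\#I}m\le A\operatorname{vol}(U)+\sum_T\Big|\frac{\#\{i:x_i\in T\}}m-\rho_X(T)\Big|.$$

By the Cauchy–Schwarz inequality, the sum has expectation at most $(mr_1^n)^{-1/2}=\theta^n\le C\varepsilon^4$. Markov's inequality gives the first claim. If $[0,1]^n$ were irregular, $I$ would contain every index. ∎

### 4.2 Localization of a Kernel Expansion

In sections 4.2 and 4.3 we allow the more general kernel

$$K(x,\xi)=(1+\kappa\,x\cdot\xi)^d,\qquad0<\kappa\le1,\qquad\beta:=\kappa d.\tag{4.3}$$

Fix coefficients $a_i\ge0$, normalized so that $\sum_ia_i=1$, and put

$$f=\sum_ia_iy_iK(\cdot,x_i),\qquad F=\sum_ia_iK(\cdot,x_i).$$

For a base point $x\in X$, define

$$\zeta(\xi)=\frac{\xi}{1+\kappa x\cdot\xi},\quad w_i=\frac{a_iK(x,x_i)}{F(x)},\quad\bar\zeta=\sum_iw_i\zeta(x_i),\quad v_i=\zeta(x_i)-\bar\zeta.$$

The projective map $\zeta$ sends $X$ onto a convex subset of $X$. So $\bar\zeta=\zeta(x^*)$ for some $x^*\in X$, and $\|v_i\|\le\sqrt2$.

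The inverse map is $\zeta^{-1}(v)=v/(1-\kappa x\cdot v)$. Within distance $1/4$ of $\zeta(X)$, its denominator lies in $[1/4,5/4]$ and its derivative has norm at most 24. In particular,

$$\|x_i-x^*\|\le24\|v_i\|.\tag{4.4}$$

For $\|h\|\le1/4$, write $s=1+\kappa h\cdot\bar\zeta\in[3/4,5/4]$ and $u=h/s$. Every $u$ with $\|u\|\le1/5$ arises in this way, from $h=u/(1-\kappa u\cdot\bar\zeta)$. Direct substitution gives

$$f(x+h)=F(x)s^d\varphi(u),\qquad F(x+h)=F(x)s^d\Phi(u),\tag{4.5}$$

where

$$\varphi(u)=\sum_iw_iy_i(1+\kappa u\cdot v_i)^d,\qquad\Phi(u)=\sum_iw_i(1+\kappa u\cdot v_i)^d.$$

The next lemma shows that, at most base points, the weights $w_i$ concentrate near $x^*$, whatever the coefficients are. Its first step is a standard estimate on touching a convex function by paraboloids (compare Caffarelli & Cabré, 1995).

**Lemma 5.** *There is a set $X'\subset X$ with $\operatorname{vol}(X\setminus X')\le C\varepsilon$ such that, for every base point $x\in X'$,*

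$$1\le\Phi(u)\le e^{\beta\|u\|^2/\varepsilon}\quad(\|u\|\le1/5),\qquad\sum_iw_i\exp\Big(\frac{\varepsilon\beta\|v_i\|^2}{32n}\Big)\le2n+1.\tag{4.6}$$

*Consequently, $\mu_j:=(\sum_iw_i\|v_i\|^j)^{1/j}\le C\sqrt{j/(\varepsilon\beta)}$ for all $j\ge1$.*

**Proof.** On the $1/2$-neighborhood of $X$, the function $N=F^{1/d}$ is a weighted $\ell^d$ norm of positive affine functions. It is therefore smooth, convex, and $\kappa$-Lipschitz. By the divergence theorem, its nonnegative Laplacian has integral at most $C\kappa$ there.

The Hardy–Littlewood maximal inequality gives a set $X'$ of the required volume with the following property. The mean of $\Delta N$ over any ball of radius at most $1/2$ centered at a point of $X'$ is at most $2^{-n-2}\kappa/\varepsilon$.

For $x\in X'$, let $H(h)=N(x+h)-N(x)-h\cdot\nabla N(x)$. This function is convex and nonnegative. By the divergence theorem again, its mean over the sphere $\|h\|=t\le1/2$ is at most $2^{-n-2}\kappa t^2/(2n\varepsilon)$. Now $H(h)$ is at most its mean over the ball of radius $\|h\|$ about $h$, and so at most $2^n$ times its mean over the ball of radius $2\|h\|$ about 0. Hence

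$$H(h)\le\kappa\|h\|^2/(2\varepsilon)\qquad(\|h\|\le1/4).$$

Since $N(x)\ge1$ and $\nabla N(x)=\kappa N(x)\bar\zeta$,

$$1\le\Phi(u)^{1/d}=1+\frac{H(h)}{sN(x)}\le1+\frac{\kappa\|u\|^2}\varepsilon.$$

This proves the first part of equation 4.6.

Apply it with $u=\varepsilon te/4$, where $e$ is a signed coordinate vector and $0<t\le\sqrt2$. If $e\cdot v_i\ge t$, then $(1+\kappa u\cdot v_i)^d\ge\exp(\varepsilon\beta t^2/8)$. These indices thus have total weight at most $\exp(-\varepsilon\beta t^2/16)$. It follows that, for all $t>0$,

$$\sum_{\|v_i\|\ge t}w_i\le2n\exp\big(-\varepsilon\beta t^2/(16n)\big).$$

Integrating this tail bound gives the remaining claims. ∎

### 4.3 The Sign of an Expansion on a Small Cube

Assume the event of lemma 4. Let $r_0$ be the least integer power of 2 with $r_0\ge r_1$ and $\varepsilon^2\beta r_0\ge\Omega$. Put

$$\omega=\varepsilon^2\beta r_0,\qquad\bar r=\min\{r_0,1\},\qquad R=\varepsilon^3\bar r,\qquad\eta=\frac{\beta R}\omega=\frac{\varepsilon\bar r}{r_0}\le\varepsilon.$$

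Then $\omega\ge\Omega$, and $\omega<2\Omega$ if $r_0>r_1$. Partition $\mathbb R^n$ into a fixed grid of half-open cubes $Q$ of side $R$. At most $CR^{-n}$ of them meet $X$.

If $Q$ meets $X'$, choose a base point $x\in Q\cap X'$. Let $r\in[\bar r,1]$ be the least side in that range of a regular cell $T$ containing $x^*$. It exists by lemma 4. Put $\ell=\lceil C_1\omega r\rceil$.

By equation 4.1, $\omega r\le\ell\le2C_1\omega r$. If $r_0\le1$, then $\ell\le2C_1\varepsilon^2\beta\le d$. For $x+h\in Q$ we have $\|u\|\le2\sqrt nR$.

**Lemma 6.** *(a) Suppose $\ell\le d$, and let $\delta=(\varepsilon^3\eta^{5/4})^\ell$. There is a polynomial $P$ of degree at most $3\ell$ such that*

$$|s^{3\ell}\varphi(u)-P(h)|\le\delta\quad\text{whenever }x+h\in Q,$$

*and $|P(h)|>2\delta$ except on a part of $Q$ of volume at most $\varepsilon\operatorname{vol}(Q)$.*

*(b) Suppose $r_0\le1$. Then, whenever $x+h\in Q$,*

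$$\Phi(u)\le e^\ell,\qquad\sum_{\|x_i-x^*\|\ge r/2}w_i(1+\kappa u\cdot v_i)^d\le\varepsilon^{6\ell}.$$

**Proof.** (a) We first show that some Taylor coefficient of $\varphi$ of order at most $\ell$ is not too small. Let $g$ be given by lemma 3 for the cell $T$, and set

$$\tilde g(v)=\big(1-\kappa x\cdot(\bar\zeta+v)\big)^\ell\,g\big(\zeta^{-1}(\bar\zeta+v)\big).$$

This is a polynomial of degree at most $\ell$. If $\|v\|\le r/24$, then $\zeta^{-1}(\bar\zeta+v)\in3T$, so $|\tilde g(v)|\le C^\ell$. Lemma 1b gives

$$\sum_k|\tilde g_k|r^{|k|}\le C^\ell.\tag{4.7}$$

For $x_i\in3T$ we have

$$y_i\tilde g(v_i)=(1+\kappa x\cdot x_i)^{-\ell}y_ig(x_i)\ge2^{-\ell}.$$

If $r=1$, this covers every sample point. If $r<1$, then $r\ge r_0$, and lemma 5 gives $\mu_\ell\le C\sqrt{\varepsilon r_0r}\le Cr\sqrt\varepsilon$. Points outside $3T$ have $\|v_i\|\ge r/24$ by equation 4.4. So equation 4.7 yields

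$$\sum_{x_i\notin3T}w_i\big(1+|\tilde g(v_i)|\big)\le(C\mu_\ell/r)^\ell\le(C\sqrt\varepsilon)^\ell\le4^{-\ell}.$$

Because the weights $w_i$ are nonnegative, in both cases

$$\sum_iw_iy_i\tilde g(v_i)\ge2^{-\ell}-4^{-\ell}\ge4^{-\ell}.$$

By equation 4.7, some $k$ with $|k|\le\ell$ satisfies $|\sum_iw_iy_iv_i^k|\ge c^\ell r^{|k|}$. The coefficient $\varphi_k$ of $u^k$ in $\varphi$ is this sum multiplied by $\binom dk\kappa^{|k|}$, a factor that is at least $(\beta/\ell)^{|k|}$. Therefore

$$|\varphi_k|R^{|k|}\ge c^\ell(\beta Rr/\ell)^{|k|}\ge(c\eta)^\ell.$$

Let $\varphi_0$ be the part of $\varphi$ of degree at most $3\ell$. Then $P(h)=s^{3\ell}\varphi_0(h/s)$ is a polynomial of degree at most $3\ell$. By lemma 1b, $|\varphi_0(u)|\ge(c\eta)^\ell$ for some $\|u\|\le R$. Hence $|P(h)|\ge(c\eta)^\ell$ for some $\|h\|\le2R$.

Apply lemma 1a on the ball $\|h\|\le2\sqrt nR$, which contains $Q-x$ and has volume $C\operatorname{vol}(Q)$. Outside a set of volume $\varepsilon\operatorname{vol}(Q)$, we obtain

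$$|P(h)|\ge(c\varepsilon^3\eta)^\ell>2\delta.$$

It remains to bound the remainder. For $j>3\ell$ and $x+h\in Q$, the homogeneous part of $\varphi$ of degree $j$ has absolute value at most

$$\Big(\frac{e\beta\|u\|\mu_j}j\Big)^j\le\Big(CR\sqrt{\frac\beta{\varepsilon\omega\bar r}}\Big)^j=(C\varepsilon\sqrt\eta)^j.$$

Summing over $j$ gives $|s^{3\ell}\varphi(u)-P(h)|\le(C\varepsilon^3\eta^{3/2})^\ell\le\delta$.

(b) Now $R=\varepsilon^3r_0$ and $r\ge r_0$. Equation 4.6 gives $\Phi(u)\le\exp(C\varepsilon^3\omega r_0)\le e^\ell$.

For the indices in the sum, $\|v_i\|\ge r/48$, so $\|u\|\le C\varepsilon^3\|v_i\|$. Hence

$$(1+\kappa u\cdot v_i)^d\le e^{\beta\|u\|\|v_i\|}\le\exp\big(\varepsilon\beta\|v_i\|^2/(64n)\big).$$

By equation 4.6, the sum is at most $C\exp(-c\varepsilon\beta r^2)\le C\exp(-c\ell/\varepsilon)\le\varepsilon^{6\ell}$. ∎

We now describe the sign of $f$ with few parameters. Let $q=0$ if $r_0=r_1$, and $q=3\lceil C_1\omega\bar r\rceil$ otherwise.

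**Definition 4.** *Let $J$ be a set of indices. A subset of $X$ is $(K,J)$-simple if, on each grid cube $Q$, it is defined by an inequality*

$$P_Q+\chi_Q\sum_{i\in J}a_i'y_iK(\cdot,x_i)>\delta_Q+t_Q\sum_{i\in J}a_i'K(\cdot,x_i).\tag{4.8}$$

*Here $P_Q$ is a polynomial of degree at most $q$, the numbers $\chi_Q,\delta_Q,t_Q,a_i'$ are real, and the $a_i'$ do not depend on $Q$.*

*A bracket for $f$ is a pair of sets $E_+\subset\{f\ge0\}$ and $E_-\subset\{f<0\}$ with $\operatorname{vol}(X\setminus(E_+\cup E_-))\le C\varepsilon$.*

For either value of $q$ we have $q+1\le C\Omega\bar r$. So if $\#J\le\varepsilon^3m$, the number of parameters in equation 4.8 is at most

$$C(\Omega\bar r/R)^n+\#J=Cm\theta^n\varepsilon^{-3n}+\#J\le C\varepsilon^3m.\tag{4.9}$$

**Proposition 3.** *In the event of lemma 4, for every kernel $K$ of the form 4.3, every $f\in\mathcal C_{\mathbf z}(K)$ has a bracket of $(K,I)$-simple sets.*

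**Proof.** If $f\equiv0$, take $E_+=X$ and $E_-=\emptyset$. Otherwise normalize the coefficients and take $a_i'=a_i$. We define $E_+$ by equation 4.8, and $E_-$ by changing the signs of $P_Q$ and $\chi_Q$. Parameters not mentioned are zero. Cubes that miss $X'$ are left uncovered, which costs volume at most $C\varepsilon$ in $X$. For the other cubes there are three cases.

*Case 1: $r=r_1$.* Then $r_0=r_1$. By lemma 3, the points in $3T$ share a label $y$. Lemma 6b gives $y\varphi\ge\Phi-2\varepsilon^{6\ell}>0$ on $Q$. Take $P_Q=y$.

*Case 2: $r=\bar r>r_1$.* Here $q=3\ell$. If $d<\ell$, take $P_Q=f$, whose zero set is null. Otherwise take $P_Q=P(\cdot-x)$ and $\delta_Q=\delta$ from lemma 6a.

*Case 3: $r>\bar r$.* Here $r_0<1$, $\eta=\varepsilon$, and $\ell\le d$. A cell of side $r/2$ containing $x^*$ is irregular, so $I$ contains every index with $\|x_i-x^*\|<r/2$. Let $f_I$ and $F_I$ be the parts of $f$ and $F$ with indices in $I$. Measured in units of $F(x)s^d$, they satisfy on $Q$, by lemma 6b,

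$$|f-f_I|\le F-F_I\le\varepsilon^{6\ell},\qquad1/2\le F_I\le e^\ell.$$

Take $\chi_Q=1$ and $t_Q=2\varepsilon^{6\ell}$. Then $\pm f_I>t_QF_I$ implies $\pm f>0$. Outside the exceptional set of lemma 6a, $|\varphi|\ge(4/5)^{3\ell}\delta\ge\varepsilon^{5\ell}$. There, in the same units,

$$|f_I|\ge\varepsilon^{5\ell}-\varepsilon^{6\ell}>2\varepsilon^{6\ell}e^\ell\ge t_QF_I.$$

In each case the uncovered part of $Q\cap X$ has volume at most $\varepsilon\operatorname{vol}(Q)$. ∎

### 4.4 All Degrees at Once

Degrees above $d_0:=m^7$ can be reduced to $d_0$.

**Proposition 4.** *Assume the event of lemma 4, and suppose $\|x_i-x_j\|\ge m^{-3}$ for all $i\ne j$. For every $d>d_0$, every $f\in\mathcal C_{\mathbf z}(K_d)$ has a bracket of $(K_{d_0},I)$-simple sets.*

**Proof.** Let $F_\pm=\sum_{y_i=\pm1}a_i^{d_0/d}K_{d_0}(\cdot,x_i)$, and let $M_\pm(x)$ be the largest term of $F_\pm(x)$, or 0 if there is none. The largest positive and negative terms of $f(x)$ have magnitudes $M_\pm(x)^{d/d_0}$.

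The functions $f_1=F_+-m^2F_-$ and $f_2=m^2F_+-F_-$ lie in $\mathcal C_{\mathbf z}(K_{d_0})$. Where $f_1\ge0$, we have $M_+\ge mM_-$, and hence $f\ge0$. Where $f_2<0$, we have $M_->mM_+$, and hence $f<0$. Take $E_+$ from a bracket for $f_1$ and $E_-$ from a bracket for $f_2$. It remains to bound the volume of $\{f_1<0\le f_2\}$.

On that set $m^{-3}\le M_+/M_-\le m^3$. So, for some $i\ne j$, the ratio $(1+x\cdot x_i)/(1+x\cdot x_j)$ is within $C\log m/d_0$ of a number $t_{ij}\in[1/2,2]$ that does not depend on $x$. Thus the affine function

$$L(x)=1+x\cdot x_i-t_{ij}(1+x\cdot x_j)$$

satisfies $|L(x)|\le C\log m/d_0$ there. On the other hand,

$$m^{-3}\le\|x_i-x_j\|\le\|x_i-t_{ij}x_j\|+|1-t_{ij}|\le C\sup_X|L|.$$

Lemma 1a, summed over all pairs, bounds the volume by $Cm^5\log m/d_0\le C/m\le C\varepsilon$. ∎

**Theorem 2.** *Assume condition 2.1. For every $D\ge1$ and every polynomial $b$ of degree at most $D$ with $|b|\le1$ on $X$,*

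$$\mathbb E\sup_{d\in\mathbb N}S_{\mathbf z}(K_d)\le C\Big(\mathcal E(b)+\frac{D^{3n}}m\Big)^{\frac1{6n+10}}.$$

*For each $\sigma>0$, the same bound holds for $\mathbb E\,S_{\mathbf z}(G_\sigma)$, where $G_\sigma(x,\xi)=\exp(-\|x-\xi\|^2/(2\sigma^2))$. The constant does not depend on $\sigma$.*

**Proof.** We handle the dependence of the simple sets on the sample as in sample compression (Littlestone & Warmuth, 1986). Fix a kernel $K$ of the form 4.3, a label $y$, and a set $J$ with $\#J\le\varepsilon^3m$. Condition on the examples indexed by $J$.

Whether a given point lies in a $(K,J)$-simple set is decided by the sign of a polynomial of degree at most 2 in the parameters. For $V\le m$, any $m$ such polynomials in $V$ variables have at most $(16em/V)^V$ sign patterns (Warren, 1968; Goldberg & Jerrum, 1995). By equation 4.9, the sets $E\times\{y\}$ with $E$ simple therefore have shatter coefficient at most

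$$\Xi=\exp\big(C\varepsilon^3m\log(1/\varepsilon)\big).$$

Apply the Vapnik–Chervonenkis inequality (Devroye, Györfi, & Lugosi, 1996, theorem 12.5) to the remaining examples, of which there are at least $m/2$. Except with probability $8\Xi e^{-\varepsilon^2m/64}$, their empirical measure is within $\varepsilon$ of $\rho$ on all these sets.

There are at most $(e/\varepsilon^3)^{\varepsilon^3m}$ choices of $J$. Let $\rho_{\mathbf z}$ be the empirical measure of the whole sample. With probability at least $1-Ce^{-c\varepsilon^2m}$,

$$|\rho_{\mathbf z}(E\times\{y\})-\rho(E\times\{y\})|\le2\varepsilon\tag{4.10}$$

for both labels, all such $J$, and all $(K,J)$-simple sets $E$.

Since $\varepsilon^2m\ge m^{7/8}$, equation 4.10 holds for $K_1,\dots,K_{d_0}$ simultaneously with probability at least $1-C/m$. By condition 2.1, the separation required in proposition 4 also has probability at least $1-C/m$.

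Hence, with probability at least $1-C\varepsilon$, every $f\in\bigcup_d\mathcal C_{\mathbf z}(K_d)$ has a bracket whose two sets satisfy equation 4.10. Then

$$\mathcal R_{\mathbf z}(f)\ge\rho_{\mathbf z}(E_+\times\{-1\})+\rho_{\mathbf z}(E_-\times\{1\})\ge\mathcal R(f)-C\varepsilon,$$

$$1-\mathcal R_{\mathbf z}(f)\ge\rho_{\mathbf z}(E_+\times\{1\})+\rho_{\mathbf z}(E_-\times\{-1\})\ge1-\mathcal R(f)-C\varepsilon.$$

This proves the first claim. The same argument gives $\mathbb E\,S_{\mathbf z}(K)\le C\varepsilon$ for each single kernel of the form 4.3.

For the second claim, let $\beta=\sigma^{-2}$. The cones of $G_\sigma$ and $e^{\beta x\cdot\xi}$ yield the same classifiers, and $K^{(d)}=(1+\beta x\cdot\xi/d)^d$ converges uniformly to $e^{\beta x\cdot\xi}$.

Almost surely the inputs are distinct, so a nontrivial expansion in the limit kernel has a null zero set. If it vanishes at a sample point, slightly increase the coefficient of a positive example. This removes such zeros, preserves $\mathcal R_{\mathbf z}$, and changes $\mathcal R$ arbitrarily little. Therefore $S_{\mathbf z}(G_\sigma)\le\liminf_dS_{\mathbf z}(K^{(d)})$, and Fatou's lemma completes the proof. ∎

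## 5 Learning Rates

The two error estimates can now be combined. No balance between $m$, $d$, and $\lambda$ is required.

**Theorem 3.** *Assume condition 2.1.*

*(a) For every sequence $d_m\to\infty$,*

$$\limsup_{m\to\infty}\ \mathbb E\sup_{d\ge d_m,\ 0<\lambda\le1}\mathcal R(f_{\mathbf z,\lambda,d})\le C(\mathcal R^*)^\gamma.$$

*(b) If condition 2.2 also holds, then for all $m,d_*\in\mathbb N$,*

$$\mathbb E\sup_{d\ge d_*,\ 0<\lambda\le1}\mathcal R(f_{\mathbf z,\lambda,d})\le C(\mathcal R^*)^\gamma+C'\left(m^{-\frac{\alpha\gamma}{3n+\alpha}}+d_*^{-\min\{\alpha,1\}/3}\right).$$

**Proof.** The norm of a polynomial does not increase with the degree of the kernel. So one function $f_0\in\mathcal H_{K_{d_*}}$ serves in proposition 1 for all $d\ge d_*$ and $\lambda\le1$. Taking expectations and then the infimum over $f_0$ gives

$$\mathbb E\sup_{d\ge d_*,\ 0<\lambda\le1}\mathcal R(f_{\mathbf z,\lambda,d})\le2\mathcal R^*+\mathcal A(d_*)+\mathbb E\sup_dS_{\mathbf z}(K_d).$$

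Theorem 1 controls the middle term.

For part a, apply theorem 2 with a fixed $b$ and let $m\to\infty$. As in the proof of theorem 1, $\mathcal E(b)$ can be taken arbitrarily close to $2\mathcal R^*$.

For part b, apply theorem 2 with $b=B_D(f_c)$ and $D=\lceil m^{1/(3n+\alpha)}\rceil$, and use equation 3.1. ∎

Because the supremum is inside the expectation, $d$ and $\lambda$ may be chosen from the data in any way within these ranges. When $\mathcal R^*=0$, part a gives consistency for every measurable labeling, for example with $\lambda=1$ and $d=2^m$.

A hard margin classifier without offset has training error zero, so its test error is at most the sample error. It therefore satisfies both bounds, without the term in $d_*$, at all degrees that separate the sample. By theorem 2, the same holds for gaussian kernels along any deterministic sequence of widths. For comparison, Medvedev, Vardi, and Srebro (2024) predict, under a gaussian universality ansatz, unbounded squared error for ridgeless gaussian regression over a large range of widths.

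## 6 Lower Bounds

We first show that the exponent in theorem 2 must be of order $1/n$. In the following example, $b\equiv1$ has $\mathcal E(b)=2p$.

**Proposition 5.** *Let $\rho_X$ be uniform on $X$, and let $y=-1$ with probability $p\in(0,1/2]$, independently of $x$. If $m\ge C/p$, then*

$$\mathbb E\sup_dS_{\mathbf z}(K_d)\ge c\,p^{2/(n+1)}.$$

**Proof.** Let $\angle(x,\xi)$ be the angle between $(1,x)$ and $(1,\xi)$. This identifies $X$ with part of the unit sphere, on which $\rho_X$ is comparable to surface measure. Put

$$r=(pm)^{-1/n},\qquad t=rp^{1/(n+1)},\qquad\delta=t^2/(6r).$$

Let $\psi(x)$ be the angle from $x$ to the nearest negative example, and let $\Sigma=\{r-\delta\le\psi\le r\}$. Let $J$ index the sample points in $\Sigma$ that have no other sample point of $\Sigma$ within angle $t$. All of them have label 1.

Condition on $y_1=1$ and on $x_1$ being at angle at least $2r$ from the boundary of $X$. This event has probability at least $c$. A given $j\ne1$ has $y_j=-1$ and $\angle(x_1,x_j)\in[r-\delta,r]$ with probability at least $cpr^{n-1}\delta$. In that case $1\in J$, provided that none of the other examples is

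- negative and within angle $2r$ of $x_1$, or
- within angle $t$ of $x_1$ and at an angle in $[r-\delta,r]$ from $x_j$.

Each example violates this with probability at most $C(pr^n+\delta t^{n-1})\le C/m$. The resulting events are disjoint for different $j$. Hence

$$\mathbb E\,\#J/m\ge c\,mpr^{n-1}\delta\ge c\,p^{2/(n+1)}.$$

Suppose $J\ne\emptyset$. For $\vartheta>0$, the function

$$\sum_{i\in J}\big(\vartheta\cos\psi(x_i)\cos\angle(x,x_i)\big)^d-\sum_{y_j=-1}\cos^d\angle(x,x_j),$$

multiplied by $(1+\|x\|^2)^{d/2}$, belongs to $\mathcal C_{\mathbf z}(K_d)$. As $d\to\infty$, its sign tends to that of $\vartheta\Psi(x)-1$ wherever the latter is nonzero. Here

$$\Psi(x)=\max_{i\in J}\frac{\cos\psi(x_i)\cos\angle(x,x_i)}{\cos\psi(x)}.$$

We have $\cos(r-\delta)\cos t\le(1+2r\delta)(1-t^2/3)\cos r\le\cos r$. Thus $\Psi(x_i)=1$ for $i\in J$, while $\Psi<1$ at the negative examples. Each level set of $\Psi$ lies in finitely many hyperplanes.

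Letting $\vartheta$ tend to 1 from above and from below therefore gives the same limiting test error, but training errors that differ by at least $\#J/m$. So $\sup_dS_{\mathbf z}(K_d)\ge\#J/(2m)$. ∎

Proposition 5 concerns the whole cone. We do not know whether the SVM itself satisfies theorem 3 with $\mathcal R^*$ in place of $(\mathcal R^*)^\gamma$.

The rates of Tong (2016) hold for every marginal when the degree is tuned. A bound that is uniform in the degree cannot have this feature.

**Proposition 6.** *Let $n\ge2$. There is a distribution with $\mathcal R^*=0$, satisfying condition 2.2 for every $\alpha$, with the following property. For all $m$ and $\lambda>0$, with probability at least $1-2^{-m}$,*

$$\mathcal R_{\mathbf z}(f_{\mathbf z,\lambda,d})\to0\quad\text{and}\quad\mathcal R(f_{\mathbf z,\lambda,d})\to1/2\qquad\text{as }d\to\infty.$$

**Proof.** Give $\rho_X$ an atom of mass $1/2$ at the origin, and spread the rest uniformly on the quarter circle $\|x\|=1/2$ in the first two coordinates. Let $f_\rho=-1$ on $\|x\|<1/4$ and $f_\rho=1$ elsewhere. Then $\tau_x=1/4$ almost surely.

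Suppose the origin is sampled, and write

$$f_{\mathbf z,\lambda,d}=-a_0+\sum_{y_i=1}a_iK_d(\cdot,x_i).$$

By equation 2.3, $\min\{1,\bar a\}\le a_0\le m\bar a$, and $a_i(5/4)^d\le1+m\bar a$ for each positive example. The sum therefore tends to zero at the origin and at every unsampled point of the arc, so these points are eventually labeled $-1$. At each positive example $a_i<\bar a$ eventually, so that example is classified correctly. ∎

Finally, theorem 3 fails for the square loss, whose minimizer need not lie in the cone. It fails even when all labels are equal.

**Proposition 7.** *Let $n=1$, let $\rho_X$ be uniform, and let $y\equiv1$. Let $g_d$ minimize $\frac1m\sum_i(g(x_i)-y_i)^2+\lambda\|g\|_{K_d}^2$. For all $m$ and $\lambda>0$,*

$$\liminf_{d\to\infty}\mathbb E\,\mathcal R(g_d)\ge\frac{\lfloor m/2\rfloor}{m+1}.$$

**Proof.** Order the inputs as $0<x_1<\dots<x_m<x_{m+1}:=1$. Let $\mathbf K$ be the kernel matrix plus $\lambda m$ times the identity, and let $\mathbf k_x=(K_d(x_i,x))_{i\le m}$. Then $g_d(x)=\mathbf 1^T\mathbf K^{-1}\mathbf k_x$, so

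$$1-g_d(x)=\det\begin{pmatrix}1&\mathbf 1^T\\ \mathbf k_x&\mathbf K\end{pmatrix}\Big/\det\mathbf K.$$

As $d\to\infty$, the entries in the numerator are $(1+o(1))(1+st)^d$, with row points $s=0,x_1,\dots,x_m$ and column points $t=x,x_1,\dots,x_m$. For $s<s'$ and $t<t'$,

$$(1+st)(1+s't')-(1+st')(1+s't)=(s'-s)(t'-t)>0.$$

So each determinant is asymptotic to the term that matches rows and columns in increasing order.

For $x_i<x<x_{i+1}$ with $i\ge1$, that term in the numerator has sign $(-1)^i$. It matches each of the rows $x_1,\dots,x_i$ with a strictly larger column point, and each later row with itself. Hence $(-1)^i(1-g_d(x))\to\infty$.

Every point of a gap with even $i\ge2$ is therefore eventually misclassified. There are $\lfloor m/2\rfloor$ such gaps, each of expected length $1/(m+1)$, and Fatou's lemma gives the claim. ∎
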